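# A Crowd of Any Size: Minimax Rates for Simultaneous Metric and Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many binary comparisons are needed to learn a shared metric on $\mathbb R^d$ together with the ideal points of $K$ users. We improve the prediction guarantees of Canal, Mason, Vinayak and Nowak and prove matching lower bounds. We first show that the models whose user–item distances are at most $\rho$ can be learned by a convex program with excess risk $O(\rho^2\sqrt{(d+K)/N})$ from $N$ comparisons. This holds for every query distribution, and it is the minimax rate for every item set that affinely spans $\mathbb R^d$. For rank-$r$ metrics it gives the conjectured sample cost $\widetilde O(r(d+K))$ for every $K$, where $K=\Omega(d^2)$ was required before. Next, for Gaussian items and responses drawn from a link model, we obtain the optimal rate $r(d+K)/N$, up to logarithms, for both prediction and recovery. Earlier bounds decay as $N^{-1/2}$. Recovery needs only $O(dr)$ items rather than order $d^2$, and this count is also optimal.

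## 1 Introduction

A recommender system can ask each of its users only a few questions, so it must exploit what the users have in common. One natural assumption is that they agree on which items are similar, even though they disagree on which items are good.

Specifically, consider known items $x_1,\dots,x_n\in\mathbb R^d$, an unknown matrix $M\succeq0$, and unknown ideal points $u_1,\dots,u_K\in\mathbb R^d$. A query $q=(k,i,j)$ asks user $k$ to choose between items $i$ and $j$. The answer is $y=1$ if $j$ is chosen and $y=-1$ otherwise. The model predicts it by the sign of $\|x_i-u_k\|_M^2-\|x_j-u_k\|_M^2$. In terms of the pseudo-ideal points $v_k=-2Mu_k$ of Canal et al. [1], this difference is linear in $\theta=(M,v_1,\dots,v_K)$:

$$\delta_\theta(q)=x_i^TMx_i-x_j^TMx_j+v_k^T(x_i-x_j).$$

For uniformly drawn queries, Canal et al. show that about $d(d+K)$ answers suffice for prediction. For a rank-$r$ metric they reduce this to about $r(d+K)$, provided $K=\Omega(d^2)$. They conjecture that the condition on $K$ is unnecessary, and that $O(dr)$ items suffice to learn a rank-$r$ metric [1, Appendix A.1].

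*Our main contribution is to determine the minimax rates of this problem and to attain both conjectured scalings with convex programs.* The results are:

- An excess risk bound for arbitrary items and queries that contains and sharpens Theorem 3.1 of [1], with matching lower bounds (Theorems 2.2 and 2.4).
- The low-rank sample cost $\widetilde O(r(d+K))$ for every number of users, also for metrics that are only effectively of rank $r$ (Corollary 2.5).
- Prediction and recovery at rate $r(d+K)/N$ from $O(dr)$ items, with lower bounds on both the rate and the item count (Theorems 3.1 and 3.3).

**Summary of related work:** The single-user problem is due to Xu and Davenport [2]. The closest work is [1], whose analysis builds on [3]. Later papers study items lying near a union of subspaces [4] and personalized reward models [5]. To our knowledge, they do not improve the rates of [1] for this model. Appendix B discusses other work and credits the techniques we use.

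**Notation:** We write $\|x\|_M^2=x^TMx$ and $V=[v_1,\dots,v_K]$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random scalar, vector or matrix, $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The $\varepsilon_t$ are independent uniform signs. The letters $c,C$ denote positive universal constants whose values may change.

## 2 Prediction from arbitrarily sampled binary labels

Let $(q_t,y_t)_{t\le N}$ be i.i.d. from any distribution. In particular, different users may be shown different items at different frequencies. For a convex $L$-Lipschitz loss $\ell$, define

$$R(\theta)=\mathbb E\,\ell(y\delta_\theta(q)),\qquad \widehat R(\theta)=\frac1N\sum_{t}\ell(y_t\delta_\theta(q_t)).$$

The full-rank program of [1] minimizes $\widehat R$ subject to

$$M\succeq0,\qquad \|M\|_F\le\lambda_F,\qquad \|v_k\|\le\lambda_v\ \ \forall k,\qquad |\delta_\theta(q)|\le\gamma\ \ \forall q. \tag{1}$$

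This relaxation discards the relation $v_k=-2Mu_k$. The relation can be kept at no cost in convexity if ideal points are measured in the metric being learned. Say that $\theta$ has *radius at most $\rho$* if $M\succeq0$ and there are points $u_k$ with $v_k=-2Mu_k$ and $\|x_i-u_k\|_M\le\rho$ for all $i,k$.

**Proposition 2.1.** *The parameter $\theta$ has radius at most $\rho$ if and only if there are scalars $a_1,\dots,a_K$ with*

$$\begin{bmatrix}M&v_k/2\\ v_k^T/2&a_k\end{bmatrix}\succeq0,\qquad x_i^TMx_i+v_k^Tx_i+a_k\le\rho^2\qquad\forall i,k. \tag{2}$$

Let $\mathcal H$ be the convex set defined by (1) and (2). Any of $\rho,\lambda_F,\lambda_v$ may be infinite, meaning that the corresponding constraint is omitted. We take $\gamma$ finite and, since (2) implies $|\delta_\theta|\le\rho^2$, at most $\rho^2$. Define

$$\Lambda=\min\left\{\rho^2\sqrt{d+K},\ \ \gamma\sqrt{d(d+K)},\ \ \sqrt{\lambda_F^2+K\lambda_v^2}\right\},$$

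where the third term is included only if all items lie in the unit ball.

**Theorem 2.2.** *Let $\widehat\theta$ minimize $\widehat R$ over $\mathcal H$, and fix any $\theta^*\in\mathcal H$. With probability at least $1-\alpha$,*

$$R(\widehat\theta)-R(\theta^*)\le\frac{11L\Lambda}{\sqrt N}+L\gamma\sqrt{\frac{8\log(1/\alpha)}{N}}.$$

*Moreover, $\mathbb ER(\widehat\theta)-\inf_{\mathcal H}R\le L\min\{2\gamma,\,11\Lambda/\sqrt N\}$.*

An approximate minimizer satisfies the same bounds with its optimization error added.

**Remark 2.3.** For $\rho=\infty$ the estimator is that of [1, Theorem 3.1]. That theorem assumes uniform queries and has leading term

$$16L\sqrt{(\lambda_F^2+K\lambda_v^2)\log(d^2+d+1)/N}.$$

The third term of $\Lambda$ removes the logarithm and the sampling assumption. The substantial gain is the first term. At bounded radius, order $d+K$ answers suffice although the model has order $d^2+dK$ parameters. No condition on the rank of $M$ or on the items is needed.

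To see whether this can be improved, take the hinge loss $\ell(z)=L(\gamma-z)_+$ and let

$$\mathfrak M=\inf_{\widehat h}\ \sup_P\ \Big[\mathbb E R(\widehat h)-\inf_{\mathcal H}R\Big].$$

Here $P$ ranges over distributions of $(q,y)$. The learner may output any real function $\widehat h$ of the query, with risk $R(h)=\mathbb E\,\ell(yh(q))$.

**Theorem 2.4.** *Let $d,K,N\ge1$.*

*(a) Let $\gamma=\rho^2$ and $\lambda_F=\lambda_v=\infty$. For every item set that affinely spans $\mathbb R^d$,*

$$\mathfrak M\ge cL\rho^2\min\{1,\sqrt{(d+K)/N}\}.$$

*(b) Let $0<\gamma\le\rho^2\le\infty$, $\lambda_F\ge\gamma d$ and $\lambda_v\ge\gamma\sqrt d$. There is an item set in the unit ball for which $\mathfrak M\ge cL\min\{\gamma,\Lambda/\sqrt N\}$.*

Both parts match Theorem 2.2 up to a universal constant. By (a), the items affect the minimax rate only through their dimension. Part (b) includes the calibration $\lambda_F=d$, $\lambda_v=\sqrt d$ of [1, Remark 3.2] with $\gamma=1$.

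### 2.1 Low-rank metrics with any number of users

We now specialize to the Gaussian model of [1, Corollary 3.3.1], where the metric has rank $r$ and Frobenius norm $d$. Such a metric has trace at most $d\sqrt r$, and this is the only consequence of low rank that we use.

**Corollary 2.5.** *Let $x_i,u_k$ be i.i.d. $\mathcal N(0,I/d)$. Let $M^*\succeq0$ satisfy $\|M^*\|_F\le d$ and $\operatorname{Tr}M^*\le d\sqrt r$, and set $v_k^*=-2M^*u_k$. Put $p_0=\log(2nK/\alpha)$, $\gamma=\rho^2=2\sqrt r+8p_0$ and $\lambda_F=\lambda_v=\infty$. For every $K\ge1$, $n\ge2$ and distribution of $(q,y)$, with probability at least $1-\alpha$ we have $\theta^*\in\mathcal H$ and*

$$R(\widehat\theta)-R(\theta^*)\le12L\,(2\sqrt r+8p_0)\sqrt{\frac{d+K+p_0}{N}}=\widetilde O\left(L\sqrt{\frac{r(d+K)}N}\right).$$

**Remark 2.6.** The cost per user is thus $\widetilde O(r+dr/K)$ for all $K$, the scaling conjectured in [1]. With their choice of nuclear norm radius, Theorem 3.3 of [1] needs more samples by a factor $1+d/\sqrt K$, up to logarithms. This factor is of order $d$ for one user and $\sqrt d$ for $d$ users. Our feasible set differs from their nuclear norm ball, but both contain the generating model with high probability.

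## 3 Fast rates and recovery guarantees

When the responses follow the model, the dependence on $N$ can be improved as well. Let $f:\mathbb R\to(0,1)$ be continuously differentiable with $f'>0$ and $f(-z)=1-f(z)$. Assume that $\ell=-\log f$ is convex and $L$-Lipschitz. The logistic link is an example.

In this section the items are i.i.d. $\mathcal N(0,I/d)$. Each query consists of a uniform user and an independent uniform ordered pair of distinct items, and $\mathbb P(y=1\mid q)=f(\delta_{\theta^*}(q))$. By the symmetry of $f$, sampling unordered pairs is equivalent. Risks are conditional on the items.

Fix $b\ge1$ and $1\le r\le d$. In the scaling of [1], let

$$\mathcal C=\{\theta: M\succeq0,\ \|M\|_F\le bd,\ \|v_k\|\le b\sqrt d\ \ \forall k\}.$$

Let $\mathcal C_r\subseteq\mathcal C$ consist of the models with $\operatorname{rank}M\le r$ and every $v_k$ in the column space of $M$. We identify $\theta$ with the matrix

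$$\Theta=\big[\,M/d,\ \ V/\sqrt{dK}\,\big],$$

which has rank at most $r$ on $\mathcal C_r$. The joint nuclear norm of [1] weights the two blocks equally. The weights here balance their noise levels for every $K$. Our estimator is

$$\widehat\Theta\in\arg\min_{\mathcal C}\ \widehat R(\Theta)+\tau\|\Theta\|_*.$$

Set

$$p=\log\frac{4(n+K)}{\alpha},\qquad \bar d=d+p,\qquad \chi=1+\frac{\bar dp^2}{n}+\frac{\bar dp^3}{N}.$$

**Theorem 3.1.** *There is a universal constant $C_0$ with the following property. Suppose $\theta^*\in\mathcal C_r$ and $n\ge C_0(dr+\log(2/\alpha))$, and take $\tau=C_0L\sqrt{\chi(\bar d+K)/N}$. With probability at least $1-\alpha$ over the items and the data,*

$$R(\widehat\theta)-R(\theta^*)+\frac{\|\widehat M-M^*\|_F^2}{d^2}+\frac1{dK}\sum_k\|\widehat v_k-v_k^*\|^2\le C_{b,f}\,\chi\,\frac{r(\bar d+K)}N,$$

*where $C_{b,f}$ depends only on $b$, $f$ and $L$.*

**Remark 3.2.** The factor $\chi$ is polylogarithmic whenever $N\ge d$, and $\chi\le3$ once $n\ge\bar dp^2$ and $N\ge\bar dp^3$. The estimator does not need to know $r$. In comparison, Theorems 4.1 and E.1 of [1] require $n>d(d+3)/2$ and bound the squared error at order $N^{-1/2}$. They also involve a smallest singular value whose size is left open.

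**Theorem 3.3.** *Let $f$ be logistic and put $\epsilon_N=\min\{1,r(d+K)/N\}$.*

*(a) For every estimator there is $\theta^*\in\mathcal C_r$ such that $\|\widehat\Theta-\Theta^*\|_F^2\ge c\epsilon_N$ with probability at least $1/7$.*

*(b) If $n\ge Cdr$, then for every learner there is $\theta^*\in\mathcal C_r$ such that $R(\widehat h)-R(\theta^*)\ge c\epsilon_N$ with probability at least $1/10$.*

*(c) For any set of $n\le dr/2$ items, two distinct members of $\mathcal C_r$ have the same response distribution.*

## A Limitations

Theorem 2.4 concerns the hinge loss and worst-case query distributions, and it does not cover every combination of the four constraints. Corollary 2.5 attains the conjectured rate with a new program, not with the nuclear norm program of [1].

Section 3 assumes Gaussian items, whereas the recovery bounds of [1] allow general item sets. Its upper and lower bounds may differ by logarithms. The constant $C_{b,f}$ is not optimized and grows exponentially in $b$ for the logistic link. As in [1], the recovery guarantee is for pseudo-ideal points.

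## B Related work

Verma and Branson [6] prove a $\sqrt{d/N}$ rate for supervised metric learning with bounded spectral norm and bounded Euclidean support. The radius constraint is affine invariant and is closer to the max-norm of Srebro and Shraibman [7], whose distribution-free rate for an $n\times K$ matrix is $\sqrt{(n+K)/N}$. Logarithm-free bounds of a similar shape are known for online semidefinite prediction [8], including with side information [9]. Lemma C.1 uses the Gaussian averaging behind the little Grothendieck inequality. The selection of items in Theorem 2.4(a) is the classical Dvoretzky–Rogers argument.

Fast rates for low-rank preferences without item features appear in [10, 11]. They scale with $n+K$ rather than $d+K$. Our proof of Theorem 3.1 uses the small-ball method [12], applied to rank-one measurements in [13], together with localization by convexity [14] and nuclear norm decomposability [15]. See [16] for a general theory with Lipschitz losses. The additional difficulty here is that all users and queries reuse the same few items, so the query covariance is singular and is not uniformly sub-Gaussian. The lower bounds use the methods of Assouad and Fano.

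## C Proofs of the prediction results

We use two forms of the contraction inequality. Let $T\subset\mathbb R^N$ be bounded and let each $\phi_t$ be $L$-Lipschitz. Then [17, Lemma 26.9]

$$\mathbb E\sup_{h\in T}\sum_t\varepsilon_t\phi_t(h_t)\le L\,\mathbb E\sup_{h\in T}\sum_t\varepsilon_th_t.$$

If also $\phi_t(0)=0$, then for $p\ge1$ [18, Theorem 4.12]

$$\Big\|\sup_{h\in T}\Big|\sum_t\varepsilon_t\phi_t(h_t)\Big|\Big\|_{L^p}\le2L\,\Big\|\sup_{h\in T}\Big|\sum_t\varepsilon_th_t\Big|\Big\|_{L^p}.$$

### C.1 Proof of Proposition 2.1

If $\theta$ has radius at most $\rho$, take $a_k=u_k^TMu_k$. Conversely, the Schur complement criterion applied to (2) gives $M\succeq0$, $v_k\in\operatorname{colsp}(M)$ and $a_k\ge v_k^TM^\dagger v_k/4$. Put $u_k=-M^\dagger v_k/2$. Then $v_k=-2Mu_k$ and $\|x_i-u_k\|_M^2\le x_i^TMx_i+v_k^Tx_i+a_k\le\rho^2$. ∎

### C.2 Proof of Theorem 2.2

The excess risk is at most

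$$\Phi=\sup_{\theta\in\mathcal H}\big[(R-\widehat R)(\theta)-(R-\widehat R)(\theta^*)\big].$$

Changing one observation changes $\Phi$ by at most $4L\gamma/N$. McDiarmid's inequality gives $\Phi\le\mathbb E\Phi+L\gamma\sqrt{8\log(1/\alpha)/N}$ with probability at least $1-\alpha$. By symmetrization and contraction,

$$\mathbb E\Phi\le\frac{2L}N\,\mathbb E\,\mathfrak R,\qquad \mathfrak R=\mathbb E_\varepsilon\sup_{\theta\in\mathcal H}\sum_t\varepsilon_t\delta_\theta(q_t).$$

The excess risk is also at most $2L\gamma$. It therefore suffices to show $\mathfrak R\le5.5\Lambda\sqrt N$ for every sequence of queries $q_t=(k_t,i_t,j_t)$. We need one lemma, proved below.

**Lemma C.1.** *For any $z_1,\dots,z_N\in\mathbb R^m$,*

$$\mathbb E\sup_F\sum_t\varepsilon_t\|Fz_t\|^2\le\sqrt{2\pi}\,\rho^2\sqrt{mN},$$

*where $F$ ranges over all matrices with $m$ columns and $\max_t\|Fz_t\|\le\rho$.*

*First term of $\Lambda$.* Let $F=M^{1/2}[I,u_1,\dots,u_K]$ and $z_{ik}=(x_i,-e_k)\in\mathbb R^{d+K}$. Then $\|x_i-u_k\|_M=\|Fz_{ik}\|$. Apply the lemma once to $(z_{i_tk_t})_t$ and once, with the signs $-\varepsilon_t$, to $(z_{j_tk_t})_t$. This gives $\mathfrak R\le2\sqrt{2\pi}\rho^2\sqrt{(d+K)N}$, and $2\sqrt{2\pi}<5.5$.

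*Second term.* The vectors $(\delta_\theta(q_t))_t$ have norm at most $\gamma\sqrt N$. They lie in a subspace of dimension at most $d(d+K)$. If $P$ is the orthogonal projection onto it, then $\mathfrak R\le\gamma\sqrt N\,\mathbb E\|P\varepsilon\|\le\gamma\sqrt{Nd(d+K)}$.

*Third term.* The value $\delta_\theta(k,i,j)$ is the inner product of $[M,V]$ with $[x_ix_i^T-x_jx_j^T,\ (x_i-x_j)e_k^T]$. For items in the unit ball, the latter has squared Frobenius norm at most $6$. Cauchy–Schwarz and Jensen give $\mathfrak R\le\sqrt{6N(\lambda_F^2+K\lambda_v^2)}$. ∎

**Proof of Lemma C.1.** Let $E=\{(a^Tz_t)_{t}:a\in\mathbb R^m\}$, a subspace of $\mathbb R^N$ of dimension at most $m$. Define

$$S(\varepsilon)=\sup\Big\{\sum_t\varepsilon_t|h_t|:h\in E,\ \|h\|\le1\Big\}\ge0.$$

By contraction, $\mathbb ES\le\mathbb E\|P_E\varepsilon\|\le\sqrt m$.

Let $\xi$ be a standard Gaussian vector. Then $\|Fz\|=\sqrt{\pi/2}\,\mathbb E_\xi|\xi^TFz|$, and the vector $(\xi^TFz_t)_t$ always lies in $E$. Hence, for every admissible $F$,

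$$\sum_t\varepsilon_t\|Fz_t\|\le\sqrt{\tfrac\pi2}\,S(\varepsilon)\,\mathbb E_\xi\Big(\sum_t(\xi^TFz_t)^2\Big)^{1/2}\le\sqrt{\tfrac\pi2}\,S(\varepsilon)\,\rho\sqrt N.$$

Squaring is $2\rho$-Lipschitz on $[0,\rho]$, so a second contraction completes the proof. ∎

### C.3 Proof of Theorem 2.4

We first reduce both parts to finding queries on which $\mathcal H$ can follow random signs.

**Lemma C.2.** *Let $q_1,\dots,q_m$ be distinct queries, let $\sigma$ be uniform on $\{\pm1\}^m$, and let $0<\beta\le1$. If*

$$\mathbb E_\sigma\sup_{\theta\in\mathcal H}\frac1m\sum_t\sigma_t\delta_\theta(q_t)\ge\beta\gamma,$$

*then $\mathfrak M\ge\frac16\beta^2L\gamma\min\{1,\sqrt{m/N}\}$.*

*Proof.* Put $\eta=\frac\beta3\min\{1,\sqrt{m/N}\}$. Under $P_\sigma$, let the query be uniform on $q_1,\dots,q_m$, with $\mathbb E[y\mid q_t]=\eta\sigma_t$. Clipping a predictor to $[-\gamma,\gamma]$ does not increase its loss. For clipped $h$, including every $\delta_\theta$ with $\theta\in\mathcal H$,

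$$R(h)=L\gamma-\frac{L\eta}m\sum_t\sigma_th(q_t).$$

Flipping one sign changes the sample law by Kullback–Leibler divergence $\frac Nm\eta\log\frac{1+\eta}{1-\eta}\le4N\eta^2/m$. By Pinsker's inequality, the total variation distance is at most $\eta\sqrt{2N/m}\le\beta/2$. Thus $\mathbb E[\sigma_t\widehat h(q_t)]\le\beta\gamma/2$ for every $t$. The excess risk averaged over $\sigma$ is therefore at least $L\eta\beta\gamma/2$. ∎

**(a)** We give one construction for the users and one for the metric.

*Users.* Choose $a\in\mathbb R^d$ such that the range of $a^Tx_i$ over the items has length $1$. Relabel so that the extremes occur at $x_1$ and $x_2$. Let $M=\rho^2aa^T$, and let $u_k=x_2$ if $\sigma_k=1$ and $u_k=x_1$ otherwise. The radius is at most $\rho$ and $\delta_\theta(k,1,2)=\rho^2\sigma_k$. Lemma C.2 applies with $m=K$ and $\beta=1$.

*Metric.* Let $d\ge2$ and $m=\lfloor d/2\rfloor$. The class of functions $\delta_\theta$ is invariant under affine changes of coordinates. We may thus assume that the minimum-volume ellipsoid containing the items is the unit ball. John's theorem [19] gives weights $\mu_i\ge0$, supported on items of norm one, with $\sum_i\mu_ix_ix_i^T=I$ and $\sum_i\mu_i=d$.

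For any orthogonal projection $P$ we have $\sum_i\mu_i\|Px_i\|^2=\operatorname{rank}P$. So some item of norm one has $\|Px_i\|^2\ge\operatorname{rank}(P)/d$. Choosing greedily and relabeling, we obtain unit items $x_1,\dots,x_{2m}$ such that each $x_j$ has squared distance at least $(d-j+1)/d$ from the span of its predecessors. With $Y=[x_1,\dots,x_{2m}]$,

$$\det(Y^TY)\ge\prod_{j=1}^{2m}\frac{d-j+1}d\ge\Big(\frac{d!}{d^d}\Big)^{2m/d}\ge e^{-2m}.$$

Let $T=\sum_{t\le m}\sigma_t(x_{2t-1}x_{2t-1}^T-x_{2t}x_{2t}^T)$. This equals $YSY^T$ for a diagonal sign matrix $S$, so its nonzero eigenvalues are those of $SY^TY$. Their absolute values have product $\det(Y^TY)$. The AM–GM inequality gives $\|T\|_*\ge2m/e$. Since $\operatorname{Tr}T=0$, the positive eigenvalues sum to at least $m/e$.

Take all $u_k=0$, and let $M$ be $\rho^2$ times the projection onto the positive eigenspace of $T$. The radius is at most $\rho$, and

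$$\sum_t\sigma_t\delta_\theta(1,2t-1,2t)=\operatorname{Tr}(MT)\ge\rho^2m/e.$$

Lemma C.2 applies with $\beta=1/e$. Since $\max\{K,\lfloor d/2\rfloor\}\ge(d+K)/4$, part (a) follows.

**(b)** Put $r=\lfloor\min\{d,\rho^4/\gamma^2\}\rfloor\ge1$. Then $\gamma\sqrt r\le\rho^2$ and $\Lambda\le\gamma\sqrt{2r(d+K)}$.

*Users.* Take the items $\pm e_a$ for $a\le r$. Let $M=\frac{\gamma\sqrt r}4(I_r\oplus0)$ and $u_k=-r^{-1/2}\sum_{a\le r}\sigma_{ka}e_a$. Then

$$\|\pm e_a-u_k\|_M^2=\tfrac\gamma2(\sqrt r\pm\sigma_{ka}).$$

So the radius is at most $\rho$ and $|\delta_\theta|\le\gamma$ on all queries. Also $\|M\|_F=\gamma r/4$ and $\|v_k\|=\gamma\sqrt r/2$, so $\theta\in\mathcal H$. The query comparing $e_a$ with $-e_a$ for user $k$ has value $\gamma\sigma_{ka}$. Lemma C.2 applies with $m=rK$ and $\beta=1$.

*Metric.* Let $d\ge2$, $s=\min\{r,\lfloor d/2\rfloor\}$ and $J=\lfloor d/(2s)\rfloor$. Choose $J$ disjoint blocks of $2s$ coordinates. In a block with basis $e_1,\dots,e_s,e'_1,\dots,e'_s$, take the items $(e_a\pm e'_{a'})/\sqrt2$ for $a,a'\le s$. Give each block its own $s\times s$ sign matrix $\sigma$, and on that block set

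$$M=\frac{\gamma\sqrt s}2\begin{bmatrix}I&\sigma/\sqrt s\\ \sigma^T/\sqrt s&\sigma^T\sigma/s\end{bmatrix}\succeq0.$$

Let $M$ vanish elsewhere and take all $u_k=0$. The items have $x^TMx=\frac\gamma2(\sqrt s\pm\sigma_{aa'})$. The radius and $\gamma$ constraints hold, and the comparison of the two items indexed by $(a,a')$ has value $\gamma\sigma_{aa'}$.

It remains to check the Frobenius constraint. Since $\mathbb E\|\sigma^T\sigma\|_F^2\le2s^3$,

$$\mathbb E\|M\|_F^2\le\tfrac54\gamma^2Js^2\le\tfrac5{16}\gamma^2d^2.$$

By Markov's inequality, $\|M\|_F\le\lambda_F$ for at least half of the sign patterns. For the others use $\theta=0$. Lemma C.2 applies with $\beta=1/2$ and $m=Js^2\ge ds/4\ge dr/12$.

One of the two constructions has $m\ge r(d+K)/13$, which proves (b). ∎

### C.4 Proof of Corollary 2.5

For $A\succeq0$ and a standard Gaussian $g$, [20, Lemma 1] gives

$$\mathbb P\big(g^TAg>\operatorname{Tr}A+2\|A\|_F\sqrt t+2\|A\|t\big)\le e^{-t}.$$

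Since $x_i-u_k\sim\mathcal N(0,2I/d)$, apply this with $A=2M^*/d$ and $t=p_0\ge1$. A union bound over $i,k$ shows that $\theta^*$ has squared radius at most $2\sqrt r+8p_0$ with probability at least $1-\alpha/2$. Condition on the items and ideal points, apply Theorem 2.2 with $\alpha/2$, and combine its two terms by Cauchy–Schwarz. ∎

## D Proofs of the fast rates and recovery guarantees

Write $g_i=\sqrt d\,x_i$, $G=[g_1,\dots,g_n]$, $A=M/d$ and $w_k=v_k/\sqrt d$. The $g_i$ are standard Gaussian, and

$$\|\Theta\|_F^2=\|A\|_F^2+\frac1K\sum_k\|w_k\|^2.$$

For $q=(k,i,j)$ we have $\delta_\theta(q)=\langle\Theta,Z_q\rangle$, where

$$Z_q=\big[\,g_ig_i^T-g_jg_j^T,\ \ \sqrt K(g_i-g_j)e_k^T\,\big].$$

For fixed $a\in\mathbb R^n$, fixed $H\in\mathbb R^{n\times K}$ and any $p\ge1$, with $\bar d=d+p$,

$$\Big\|\sum_ia_i(g_ig_i^T-I)\Big\|_{L^p}\le C\big(\sqrt{\bar d}\,\|a\|+\bar d\,\|a\|_\infty\big),\qquad \|GH\|_{L^p}\le C\big(\|H\|_F+\sqrt{\bar d}\,\|H\|\big). \tag{3}$$

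To see this, fix a unit vector $z$. Bernstein's inequality and Gaussian concentration bound the $L^{\bar d}$ norms of $\sum_ia_i((z^Tg_i)^2-1)$ and $\|H^TG^Tz\|$ by the respective right-hand sides. Each operator norm is at most twice the corresponding maximum over a $1/4$-net of size at most $9^d$ [22, Chapter 4]. Taking this maximum costs a factor $9^{d/\bar d}\le9$ in $L^{\bar d}$.

### D.1 Proof of Theorem 3.1

We use two lemmas, both proved at the end of this subsection. The first shows that $O(dr)$ items give curvature in all nearly low-rank directions.

**Lemma D.1.** *There is $\kappa>0$, depending only on $b$ and $f$, with the following property. If $n\ge Cdr$, then with probability at least $1-e^{-cn}$ over the items, for all $\theta^*\in\mathcal C_r$ and $\theta\in\mathcal C$,*

$$2\,\mathbb E_q\big(f(\delta_\theta(q))-f(\delta_{\theta^*}(q))\big)^2\ge\kappa\Big(\|\Delta\|_F^2-\frac{\|\Delta\|_*^2}{36r}\Big),\qquad\Delta=\Theta-\Theta^*.$$

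**Lemma D.2.** *With $p,\bar d,\chi$ as in Section 3, $\big\|\sum_t\varepsilon_tZ_{q_t}\big\|_{L^p}\le C\sqrt{\chi N(\bar d+K)}$. The expectation is over items, queries and signs.*

Let $\mathcal E(\Theta)=R(\Theta)-R(\Theta^*)$. This is the average Kullback–Leibler divergence between the response laws. It is therefore nonnegative, and by Pinsker's inequality it is at least the left side of Lemma D.1.

Put $\zeta=25r\tau/\kappa$ and

$$\mathcal D=\sup\big\{|(\widehat R-R)(\Theta)-(\widehat R-R)(\Theta^*)|:\ \Theta\in\mathcal C,\ \|\Theta-\Theta^*\|_*\le\zeta\big\}.$$

Symmetrize conditionally on the items, and apply contraction to the functions $h\mapsto\ell(y_t(\delta_{\theta^*}(q_t)+h))-\ell(y_t\delta_{\theta^*}(q_t))$. By duality of the nuclear and operator norms,

$$\|\mathcal D\|_{L^p}\le\frac{4L\zeta}N\Big\|\sum_t\varepsilon_tZ_{q_t}\Big\|_{L^p}.$$

For $C_0$ large, Lemma D.2 and Markov's inequality give $\mathcal D\le\tau\zeta/4$ except with probability $e^{-p}\le\alpha/2$. The event of Lemma D.1 also fails with probability at most $\alpha/2$. Assume both events hold.

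Let $\widetilde\Theta=\Theta^*+\Delta$ be the point on the segment from $\Theta^*$ to $\widehat\Theta$ with $\|\Delta\|_*=\min\{\zeta,\|\widehat\Theta-\Theta^*\|_*\}$. By convexity, its penalized objective is at most that of $\Theta^*$. Hence

$$\mathcal E(\widetilde\Theta)\le\tau\zeta/4+\tau\big(\|\Theta^*\|_*-\|\widetilde\Theta\|_*\big).$$

Let $P,Q$ project onto the column and row spaces of $\Theta^*$. Set $\Delta_2=(I-P)\Delta(I-Q)$ and $\Delta_1=\Delta-\Delta_2$. Then $\operatorname{rank}\Delta_1\le2r$, $\|\Delta_1\|_F\le\|\Delta\|_F$ and $\|\Theta^*+\Delta_2\|_*=\|\Theta^*\|_*+\|\Delta_2\|_*$. So

$$\|\widetilde\Theta\|_*-\|\Theta^*\|_*\ge\|\Delta\|_*-2\|\Delta_1\|_*\ge\|\Delta\|_*-3\sqrt r\|\Delta\|_F.$$

Combining the last two displays,

$$\mathcal E(\widetilde\Theta)+\tau\|\Delta\|_*\le\tau\zeta/4+3\tau\sqrt r\|\Delta\|_F. \tag{4}$$

Suppose $\|\Delta\|_*=\zeta$. Then (4) gives both $\zeta\le4\sqrt r\|\Delta\|_F$ and $\mathcal E(\widetilde\Theta)\le3\tau\sqrt r\|\Delta\|_F$. By the first inequality and Lemma D.1, $\mathcal E(\widetilde\Theta)\ge\kappa\|\Delta\|_F^2/2$. Thus $\|\Delta\|_F\le6\tau\sqrt r/\kappa$ and $\zeta\le24r\tau/\kappa$, a contradiction.

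It follows that $\|\Delta\|_*<\zeta$ and $\widetilde\Theta=\widehat\Theta$. Lemma D.1 and (4) now give

$$\kappa\|\Delta\|_F^2\le\frac{\kappa\zeta^2}{36r}+\frac{\tau\zeta}4+3\tau\sqrt r\|\Delta\|_F.$$

Hence $\|\Delta\|_F^2\le Cr\tau^2/\kappa^2$, and (4) gives $\mathcal E(\widehat\Theta)\le Cr\tau^2/\kappa$. Substituting $\tau$ proves the theorem. ∎

**Proof of Lemma D.1.**

*Step 1: a small-ball bound.* For symmetric $A$ and $w\in\mathbb R^d$, let

$$\varphi_{A,w}(g,g')=g^TAg-g'^TAg'+w^T(g-g').$$

For independent standard Gaussians $g,g'$ we have $\mathbb E\varphi^2=4\|A\|_F^2+2\|w\|^2$. Gaussian hypercontractivity in degree two gives $\mathbb E\varphi^4\le81(\mathbb E\varphi^2)^2$. By the Paley–Zygmund inequality,

$$\mathbb P(|\varphi_{A,w}|\ge1)\ge c_0:=1/324\quad\text{whenever }\|A\|_F^2+\|w\|^2=1. \tag{5}$$

*Step 2: passing to the items.* Let $\Pi$ denote the uniform average over pairs $(g_i,g_j)$ with $i\ne j$. Let $\psi(z)=\min\{1,(2|z|-1)_+\}$. This function is $2$-Lipschitz and satisfies $\mathbf 1_{|z|\ge1}\le\psi(z)\le\mathbf 1_{|z|\ge1/2}$. Define

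$$\mathcal T=\{(A,w):\|A\|_F^2+\|w\|^2\le1,\ \|A\|_*\le6\sqrt r\},\qquad W=\sup_{\mathcal T}|\Pi\psi(\varphi_{A,w})-\mathbb E\psi(\varphi_{A,w})|.$$

The measure $\Pi$ is the average, over permutations of the items, of empirical measures on $n'=\lfloor n/2\rfloor$ disjoint pairs. Disjoint pairs are independent. Jensen's inequality, symmetrization, contraction and (3) with $p=1$ give

$$\mathbb EW\le\frac Cn\Big(\sqrt r\,\mathbb E\Big\|\sum_{t\le n'}\varepsilon_t(g_tg_t^T-I)\Big\|+\mathbb E\Big\|\sum_{t\le n'}\varepsilon_tg_t\Big\|\Big)\le C\sqrt{dr/n}.$$

Changing one item changes $W$ by at most $2/n$. For $n\ge Cdr$, McDiarmid's inequality gives $W\le c_0/8$ with probability at least $1-e^{-cn}$. We work on this event.

*Step 3: curvature for each user.* Put $T=250b$. Since $\|A^*\|_*\le b\sqrt r$, the pair $(A^*,w_k^*)/T$ belongs to $\mathcal T$. By Step 2 and Chebyshev's inequality,

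$$\Pi(|\varphi_{A^*,w_k^*}|\ge T)\le\frac{24b^2}{T^2}+\frac{c_0}8\le\frac{c_0}4.$$

Let $\nu_k^2=\|A-A^*\|_F^2+\|w_k-w_k^*\|^2\le8b^2$. Suppose first that $\nu_k>0$ and $\|A-A^*\|_*\le6\sqrt r\,\nu_k$. Then $(A-A^*,w_k-w_k^*)/\nu_k\in\mathcal T$. By (5) and Step 2, at least a fraction $7c_0/8$ of user $k$'s queries have $|\delta_\theta-\delta_{\theta^*}|\ge\nu_k/2$. At least a fraction $c_0/2$ have both this property and $|\delta_{\theta^*}|\le T$.

Let $c_f=\min_{|z|\le252b}f'(z)>0$. On those queries, monotonicity gives $|f(\delta_\theta)-f(\delta_{\theta^*})|\ge c_f\nu_k/2$. With $\kappa=c_0c_f^2/4$, user $k$ therefore satisfies

$$2\,\Pi\big(f(\delta_\theta)-f(\delta_{\theta^*})\big)^2\ge\kappa\Big(\nu_k^2-\frac{\|A-A^*\|_*^2}{36r}\Big).$$

In the remaining cases the right side is nonpositive, so the inequality always holds. Average over $k$ and use $\|A-A^*\|_*\le\|\Delta\|_*$. ∎

**Proof of Lemma D.2.** We group the terms by item, so that we can average over the Gaussian items first. Set

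$$a_i=\sum_{t:i_t=i}\varepsilon_t,\qquad h_i=\sum_{t:i_t=i}\varepsilon_te_{k_t},$$

and let $H$ have rows $h_i^T$. Then $\sum_t\varepsilon_tZ_{q_t}=Y-Y'$, where

$$Y=\Big[\sum_ia_i(g_ig_i^T-I),\ \ \sqrt K\,GH\Big]$$

and $Y'$ is defined in the same way from the $j_t$. The two have the same law, so it suffices to bound $Y$. Note that $(a,H)$ is independent of $G$.

Let $N_i=\#\{t:i_t=i\}$. This binomial variable has $\|N_i\|_{L^p}\le C(N/n+p)$. Given the queries, the Khintchine–Kahane inequality bounds the $L^p$ norms of $a_i$ and $h_i$ by $C\sqrt{pN_i}$. Since $n^{1/p}\le e$,

$$\Big\|\max_i|a_i|\Big\|_{L^p}+\Big\|\max_i\|h_i\|\Big\|_{L^p}\le C\omega,\qquad\omega=\sqrt{p(N/n+p)}.$$

We now use the matrix moment inequality [21, Theorem A.1]. For independent random vectors $z_i\in\mathbb R^m$ and $p\ge\max\{2,\log m\}$, it gives

$$\Big(\mathbb E\Big\|\sum_iz_iz_i^T\Big\|^{p/2}\Big)^{1/p}\le\Big\|\sum_i\mathbb Ez_iz_i^T\Big\|^{1/2}+C\sqrt p\,\Big\|\max_i\|z_i\|\Big\|_{L^p}.$$

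Given only $(i_t)_t$, the pairs $(a_i,h_i)$ are independent across $i$. Under this conditioning, $\sum_i\mathbb Ea_i^2=\sum_i\mathbb E\|h_i\|^2=N$ and $\sum_i\mathbb Eh_ih_i^T=(N/K)I$. Apply the inequality conditionally to $a_i$, to $\|h_i\|$ and to $h_i$, and then remove the conditioning:

$$\|a\|_{L^p},\ \big\|\|H\|_F\big\|_{L^p}\le\sqrt N+C\sqrt p\,\omega,\qquad\|H\|_{L^p}\le\sqrt{N/K}+C\sqrt p\,\omega.$$

Substituting into (3),

$$\begin{aligned}\|Y\|_{L^p}&\le C\Big[(\sqrt{\bar d}+\sqrt K)(\sqrt N+\sqrt p\,\omega)+\bar d\omega+\sqrt{\bar dN}+\sqrt{K\bar dp}\,\omega\Big]\\&\le C\sqrt{\bar d+K}\,\big(\sqrt N+\sqrt{\bar dp}\,\omega\big).\end{aligned}$$

Finally, $N+\bar dp\,\omega^2=\chi N$. ∎

### D.2 Proof of Theorem 3.3

All models used in (a) and (b) lie in $\mathcal C_r$ with $b=1$. For the logistic link, responses with scores $z,z'$ have Kullback–Leibler divergence at most $(z-z')^2/8$. By the formula for $\mathbb E\varphi^2$ in Lemma D.1, the joint laws of the items and data satisfy

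$$\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le\tfrac N2\|\Theta-\Theta'\|_F^2. \tag{6}$$

**(a)** *Users.* Take $A=r^{-1/2}(I_r\oplus0)$ and $w_k=\eta\sum_{a\le r}\sigma_{ka}e_a$, with uniform signs and $\eta^2=\min\{1/r,K/(4N)\}$. By (6) and Pinsker's inequality, flipping one sign changes the law by at most $1/2$ in total variation. So any estimator gets each sign wrong with probability at least $1/4$.

The fraction of wrong signs lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. Each wrong sign contributes at least $\eta^2/K$ to the squared error. On this event,

$$\|\widehat\Theta-\Theta^*\|_F^2\ge r\eta^2/8\ge\tfrac1{32}\min\{1,rK/N\}.$$

This proves (a) if $K\ge d$ or if $dr$ is bounded by a constant.

*Metric.* Otherwise, let $s=\min\{r,\lfloor d/2\rfloor\}$ and $m=s(d-s)\ge dr/6$, which we may assume exceeds a large constant. At least half of all $(d-s)\times s$ sign matrices have operator norm at most $C\sqrt d$ [22, Theorem 4.4.5]. By Hoeffding's inequality, a Hamming ball of radius $m/4$ has uniform measure at most $e^{-m/8}$. A greedy choice thus gives at least $e^{m/8}/2$ such matrices with $m\le\|\sigma-\sigma'\|_F^2\le4m$ for all distinct pairs.

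Set all $w_k=0$ and

$$A_\sigma=\frac1{2\sqrt s}\begin{bmatrix}I_s\\ \eta\sigma\end{bmatrix}\begin{bmatrix}I_s\\ \eta\sigma\end{bmatrix}^T,\qquad\eta^2=c_1\min\{1/d,s/N\}.$$

For $c_1$ small we have $\|\eta\sigma\|\le1$, so $\|A_\sigma\|_F\le1$ and the model is in $\mathcal C_r$. Also $\eta^2\|\sigma\sigma^T-\sigma'\sigma'^T\|_F\le2\eta\|\sigma-\sigma'\|_F$. Summing over the blocks,

$$\frac{\eta^2m}{2s}\le\|A_\sigma-A_{\sigma'}\|_F^2\le\frac{6\eta^2m}s.$$

By (6), all pairwise divergences are at most $3c_1m$. For $c_1$ small, Fano's inequality shows that any estimator has, for some $\sigma$, squared error at least $\eta^2m/(8s)\ge c\min\{1,dr/N\}$ with probability at least $1/2$. As $K<d$, this proves (a).

**(b)** Let $\operatorname{dist}(h,h')^2=\mathbb E_q(f(h(q))-f(h'(q)))^2$. Given $\widehat h$, choose $\widehat\theta$ from the finite family used in (a) to minimize $\operatorname{dist}(\widehat h,\delta_{\widehat\theta})$. The difference $\widehat\Theta-\Theta^*$ has rank at most $2r$. On the event of Lemma D.1 with $b=1$, Pinsker's inequality and the triangle inequality give

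$$R(\widehat h)-R(\theta^*)\ge2\operatorname{dist}(\widehat h,\delta_{\theta^*})^2\ge\tfrac12\operatorname{dist}(\delta_{\widehat\theta},\delta_{\theta^*})^2\ge\tfrac\kappa8\|\widehat\Theta-\Theta^*\|_F^2.$$

For $n\ge Cdr$ this event fails with probability at most $1/25$. Apply (a) and note that $1/7-1/25>1/10$.

**(c)** Take all $v_k=0$. The positive semidefinite matrices of rank $r$ with $\|M\|_F<bd$ form a manifold of dimension $dr-r(r-1)/2>n-1$. The response distribution depends on $M$ only through the continuous map

$$M\mapsto(x_i^TMx_i-x_n^TMx_n)_{i<n}\in\mathbb R^{n-1}.$$

By invariance of domain, this map is not injective on that manifold. ∎
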